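# A kernel function giving large-update interior-point methods an iteration bound additive in log(n/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual iteration bounds for large-update interior-point methods based on kernel functions multiply $L=\log(n/\varepsilon)$ by a factor of at least $\sqrt n$. The bound of Amini and Haseli, for example, is $O(\sqrt n\,L\log n)$. We give a kernel function and a damped step size for which the product becomes a sum. Consider a linear optimization problem with an $m\times n$ matrix, and start the generic algorithm on the central path, with a fixed update parameter and threshold $n$. We prove that it needs
$$O\big(L+n\min\{m,n-m\}\log(n\kappa^*)\big)$$
iterations, where $\kappa^*$ is the circuit imbalance of the matrix under the best column scaling. More generally, it needs $O(L+\min\{\sqrt n\,L,\sqrt{LE\log n},E\})$ iterations, where $E$ is a measure of the central path that stays bounded as $\varepsilon\to0$. Each iteration solves one linear system, and the algorithm knows neither $E$ nor $\kappa^*$.

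## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We study the pair of linear optimization problems
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.1}$$
Write $x(\mu),s(\mu)$ for their $\mu$-centres and $e$ for the all-one vector. As in Amini and Haseli [3], we assume that $x=s=e$ is feasible. If an embedding is used to arrange this, every quantity below refers to the embedded problem. Throughout, $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$.

A kernel function is a function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at both ends. The sum $\Psi(v)=\sum_i\psi(v_i)$ supplies an interior-point method with a search direction and a proximity measure.

Peng, Roos and Terlaky [10] obtained the large-update bound $O(\sqrt n\,L\log n)$ in this way. Bai, El Ghami and Roos [4] developed a general scheme of analysis, and Amini and Haseli [3] used it to reach the same bound with an exponential kernel. Ai and Zhang [1] attained the small-update order $O(\sqrt n\,L)$ in a wide neighbourhood by using two step sizes. Touil and Fathi-Hafshejani [14] report a kernel that closes the gap between large and small updates. Our aim is to go below the small-update order, by removing the dimension from the coefficient of $L$.

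Put $q=\log_2(1+\sqrt n)$ and, for $z>0$,
$$\varphi(z)=\min\big\{1+\sqrt n,\ \max\{1,(2z)^{-q}\}\big\},\qquad \omega(z)=\frac{\varphi(z)-1}{z^2},\qquad g(z)=\int_z^\infty\omega(y)\,dy .$$
The new kernel function is
$$\psi(t)=\frac{t^2-1}{2}-\log t+\frac12\int_{t^2}^\infty\frac{g(y)}{y}\,dy.\tag{1.2}$$
It equals the logarithmic kernel for $t^2\ge1/2$. Below that point it steepens at a rate $q=\Theta(\log n)$, like the kernel of [3], but the steepening stops at the level $\sqrt n$.

Our bound uses the following measure of the central path. A *labelling* of an index $i$ is a subdivision $1=\nu_0>\nu_1>\dots>\nu_k=\varepsilon/n$, together with a *label* $\xi\in\{x_i,s_i\}$ for each piece $[\nu_j,\nu_{j-1}]$. The *cost* of that piece is
$$\log\big(4n^2\,\xi(\nu_{j-1})/\xi(\nu_j)\big).$$
Thus a piece of any length costs $O(\log n)$ if its label decreases by at most a polynomial factor. Let $E_i$ be the infimum of the total cost over all labellings of $i$, and let $E=\sum_iE_i$.

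For threshold $\tau=n$ and any fixed update parameter $\theta\in(0,1)$, we prove that the algorithm of Section 2 needs
$$O\Big(L+\min\big\{\sqrt n\,L,\ \sqrt{LE\log n},\ E\big\}\Big)\tag{1.3}$$
iterations (Theorem 4.3). We also show that $E$ is at most a constant times each of
$$n\log(n/\sigma),\qquad S_\lambda\log(n/\lambda),\qquad nr\log(n\kappa^*),\tag{1.4}$$
where $r=\min\{m,n-m\}$ and the other quantities are as follows.

- $\sigma$ is the geometric mean of the numbers $x_i^*+s_i^*$ for a strictly complementary optimal pair.
- $S_\lambda$, for $0<\lambda\le1$, is the summed straight line complexity of [2]. Let $x_i^{\mathfrak m}(\gamma)$ be the largest value of $x_i$ over feasible points whose objective value is within $\gamma$ of the optimum. For each $i$, take the least number of pieces of a continuous piecewise linear $P$ with $\lambda x_i^{\mathfrak m}\le P\le x_i^{\mathfrak m}$ on $[\varepsilon,n]$. Then $S_\lambda$ is the sum of these numbers.
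- $\kappa^*$ is the optimal circuit imbalance of [5]. An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. Let $\kappa$ be the largest absolute ratio of two nonzero entries of such a vector. Then $\kappa^*$ is the infimum of $\kappa$ over positive column scalings of $A$. It equals 1 for totally unimodular matrices.

**Table 1.** Iteration bounds, up to constant factors. Bounds originally stated with the condition number $\bar\chi^*$ are rewritten using $\log(n\bar\chi^*)=\Theta(\log(n\kappa^*))$ [5].

| Method | Iterations | References |
|---|---|---|
| Large-update, kernel function | $\sqrt n\,L\log n$ | [3, 10] |
| Wide neighbourhood, two step sizes | $\sqrt n\,L$ | [1] |
| Predictor-corrector | $n^2\log L+n^{3.5}\log(n\kappa^*)$ | [9] |
| Layered least squares | $n^{2.5}\log n\,\log(n\kappa^*)$ | [5] |
| Subspace layered least squares | $\sqrt n\,S_\lambda\log(n/\lambda)$ | [2] |
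| Large-update, kernel (1.2) | $L+\min\{\sqrt n\,L,\ S_\lambda\log(n/\lambda),\ nr\log(n\kappa^*)\}$ | this paper |

For example, if $S_{1/2}=O(n)$ and $L=n$, then (1.3) is $O(n\log n)$, while every other row of Table 1 is at least $n^{3/2}$. The contribution of this paper lies in the last two terms of the minimum in (1.3). The first term shows that they cost nothing in the worst case.

Apart from the additive $L$, our bounds are smaller than those of [2, 5] by a factor of at least $\sqrt n$. Those methods, and the trust-region method of [7], use more elaborate steps and reach an exact solution, so their bounds are better for extremely small $\varepsilon$. Two other approaches lie outside the kernel framework. Lee and Sidford [8] replace $\sqrt n$ by $\sqrt m$, up to logarithms, by reweighting the barrier. The method of [16] takes $O(L)$ iterations, each of which solves a nonlinear equation.

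Several ingredients come from earlier work. Labellings are a form of the polarized decompositions of [2]. Splitting a direction into a primal and a dual part is customary in the analysis of layered methods [9, 15]. Bounding iterations by a quantity accumulated along the path goes back to [12]. What has to be added is a way of charging the steps of a large-update method to $E$, although its iterates may be far from the path and it uses only one direction.

Section 2 states the algorithm. Section 3 gives the properties of the kernel and the plan of the analysis. The bounds are proved in Section 4, and Section 5 discusses their limits.

## 2. The generic primal-dual algorithm

Products, quotients and functions of vectors are taken componentwise. For a strictly feasible pair and $\mu>0$, put $z=xs/\mu$ and $v=\sqrt z$. The search direction solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$
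Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Since $-t\psi'(t)=1-t^2+g(t^2)$, we have
$$d_x^Td_s=0,\qquad v(d_x+d_s)=h:=e-z+g(z).\tag{2.2}$$
A step of size $\alpha$ changes $z$ to
$$z(\alpha)=(v+\alpha d_x)(v+\alpha d_s)=z+\alpha h+\alpha^2d_xd_s.\tag{2.3}$$

Set
$$Z=\frac5{1-\theta},\qquad \eta=\frac1{4000Z^2},\qquad \bar\alpha=\frac{\eta}{\max\{2,\|\Delta x/x\|_\infty,\|\Delta s/s\|_\infty\}}.$$
The step size is the first number $\alpha$ among $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ such that
$$\alpha\,\omega(z_i(\alpha))\le\eta\quad\text{for every } i \text{ with } z_i(\alpha)<z_i.\tag{2.4}$$
Every $\alpha\le\bar\alpha$ preserves strict feasibility and gives $z(\alpha)\ge(1-\eta)^2z$. Hence (2.4) holds for all small $\alpha$. Testing it requires no further linear system.

```
x := e;  s := e;  μ := 1;  τ := n;
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;
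    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) and choose α by (2.4);
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
```
**Figure 1.** The algorithm. The vector $v=\sqrt{xs/\mu}$ always refers to the current values.

As usual, we count the total number $N$ of inner iterations.

## 3. Properties of the kernel function

We have $\psi(1)=\psi'(1)=0$ and
$$\psi''(t)=1+\frac{1+g(t^2)}{t^2}+2\omega(t^2)>0.$$
Also, $\psi$ dominates the logarithmic kernel. So $\psi$ is a kernel function. We write
$$\psi(\sqrt z)=\tfrac12f(z)+G(z),\qquad f(z)=z-1-\log z,\qquad G(z)=\tfrac12\int_z^\infty\frac{g(y)}y\,dy.$$

**Lemma 3.1.**

(a) *The functions $\omega$, $g$ and $zg(z)$ are nonnegative and nonincreasing, and they vanish for $z\ge1/2$. Moreover, $\omega(z)\le\sqrt n/z^2$ and $G(z)\le g(z)/2$.*

(b) *If $z\le1/8$, then $g(z)\ge\sqrt n/(2z)\ge4\sqrt n$.*

(c) *If $1/9\le\hat z\le z\le3/4$ and $z-\hat z\le1/(20q)$, then $\frac14+g(z)\ge\omega(\hat z)/(5000q)$.*

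*Proof.* (a) The function $\varphi$ is nonincreasing and equals 1 on $[1/2,\infty)$. Hence $g(z)\le(\varphi(z)-1)/z=z\omega(z)$, which says that $(zg)'\le0$. Inserting $g(y)\le zg(z)/y$ for $y\ge z$ into the definition of $G$ gives $G\le g/2$. The other claims are immediate.

(b) On $(0,1/4]$ we have $\varphi=1+\sqrt n$. Thus $g(z)\ge\sqrt n(1/z-4)\ge\sqrt n/(2z)$.

(c) Put $\ell=1/(20q)$, and note that $q\ge1$. For $y\in[z,z+\ell]$ we have $y\le1$ and $y/\hat z\le1+18\ell\le1+1/q$. Since $y^q\varphi(y)$ is nondecreasing,
$$\varphi(y)\ge\varphi(\hat z)/3\ge\hat z^2\omega(\hat z)/3\ge\omega(\hat z)/243.$$
Hence $\omega(y)\ge\omega(\hat z)/243-1$. Integrating over $[z,z+\ell]$ gives $g(z)+\ell\ge\omega(\hat z)/(4860q)$. ∎

**Lemma 3.2.** *If $\Psi(v)\le n$, then $e^Tz\le5n$ and $z_i\ge1/(12n)$ for all $i$.*

*Proof.* Jensen's inequality gives $f(e^Tz/n)\le2<f(5)$, which proves the first claim. If $z_i\le1/8$, Lemma 3.1(b) gives $n\ge G(z_i)\ge\frac{\sqrt n}4(1/z_i-8)$. So $1/z_i\le8+4\sqrt n\le12n$. ∎

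The scheme of [4] bounds each outer iteration separately. We use instead a scheme that follows one potential through the whole run.

- **Step 1.** Fix labellings and introduce a reference level for the entries of $z$.
- **Step 2.** Estimate the change in the logarithms of the labelled variables.
- **Step 3.** Estimate the change in the deviation of $z$ from the reference level.
- **Step 4.** Estimate the change in $\sum_ig(z_i)$, and combine the three estimates.
- **Step 5.** Show that a short step forces a large decrease of the potential.
- **Step 6.** Bound the total decrease and the sum of the step sizes.
- **Step 7.** Count the iterations.
- **Step 8.** Bound $E$ by the quantities in (1.4).

## 4. Iteration bounds

In this section the constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on an upper bound for $1/(1-\theta)$. We need two lemmas on the central path. Part (a) of the first is the near-monotonicity property of Vavasis and Ye [15].

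**Lemma 4.1.** *Let $\xi$ be one of the variables $x_i,s_i$.*

(a) *If $0<\nu'\le\nu$, then $\dfrac{\nu'}{2n\nu}\,\xi(\nu)\le\xi(\nu')\le2n\,\xi(\nu)$.*

(b) *At a strictly feasible pair with $\Psi(v)\le n$, we have $\xi(\mu)/(72n^2)\le\xi\le6n\,\xi(\mu)$.*

*Proof.* Every feasible pair satisfies $(x-x(\nu))^T(s-s(\nu))=0$, that is,
$$\sum_i\Big(\frac{x_i}{x_i(\nu)}+\frac{s_i}{s_i(\nu)}\Big)=n+\frac{x^Ts}{\nu}.\tag{4.1}$$
This gives both upper bounds, with Lemma 3.2 used for (b). The two ratios belonging to index $i$ have product $\nu'/\nu$ in (a), and product $z_i\ge1/(12n)$ in (b). The lower bounds follow. ∎

By (a), every piece of a labelling costs at least $\log(2n)$. Also, a labelling with a single piece costs at most $3\log(2n)+L\le4L$. Therefore
$$n\log(2n)\le E\le4nL.\tag{4.2}$$

**Lemma 4.2** ([2, Lemma 1.2]). *For all $\mu>0$ and all $i$, $\ x_i^{\mathfrak m}(n\mu)/(2n)\le x_i(\mu)\le x_i^{\mathfrak m}(n\mu)$.*

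**Step 1.** Fix labellings of all indices with total cost at most $2E$. Let $\mu_k=(1-\theta)^k$. During outer iteration $k$, give index $i$ the label $\xi_i$ of the first piece that contains $\mu_{k-1}\in[\varepsilon/n,1]$. Put $u_i=(d_x)_i$ if $\xi_i=x_i$, and $u_i=(d_s)_i$ otherwise.

Define a scalar $\zeta$, used only in the analysis. Initially $\zeta=1$. An update of $\mu$ divides $\zeta$ by $1-\theta$, and an inner iteration replaces it by $\zeta_+=(1-\alpha)\zeta+\alpha$.

By (2.2) and (2.3), $e^Tz(\alpha)\ge(1-\alpha)e^Tz+\alpha n$. Induction therefore gives $1\le\zeta\le e^Tz/n$. By Lemma 3.2, $\zeta\le5$ just before each update of $\mu$. Consequently, in every inner iteration,
$$1\le\zeta\le Z,\qquad \zeta/2\le\zeta_+\le\zeta.$$

Write $w=z-\zeta e$ and $g_i=g(z_i)$, and set
$$U=\|u\|,\qquad W=\|w/v\|,\qquad B=\|g(z)/v\|,\qquad R^2=W^2+B^2.$$
The potential has three parts:
$$\Phi=\sum_i\log\xi_i,\qquad C=\sum_if(z_i/\zeta),\qquad J=\sum_ig_i.$$
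Here $C$ is a variant of the centrality term in the Tanabe–Todd–Ye potential [13].

For every $\alpha\le\bar\alpha$ we have $\alpha|d_x|\le\eta v$ and $\alpha|d_s|\le\eta v$. Hence
$$\alpha|(d_xd_s)_i|\le\eta v_i|u_i|,\qquad \alpha|h_i|\le2\eta z_i,\qquad \alpha/z_i\le4\eta.\tag{4.3}$$
For the last inequality, use $\alpha\le\eta/2$ if $z_i\ge1/2$, and use $h_i\ge1/2$ otherwise.

Moreover, $d_xd_s=u(h/v-u)$. If $h_i\ge0$, then (2.3) gives $z_i(\alpha)\ge z_i+(1-\eta)\alpha h_i-\alpha^2u_i^2$. So for every $\alpha\le\bar\alpha$,
$$h_i\ge0\ \text{ and }\ z_i(\alpha)<z_i+\tfrac12\alpha h_i\quad\Longrightarrow\quad \alpha u_i^2\ge\tfrac14h_i\ \text{ and }\ z_i-z_i(\alpha)\le\alpha^2u_i^2.\tag{4.4}$$

In Steps 2–5 we consider a single inner iteration, so that $\Psi(v)>n$. A subscript $+$ marks values after the step.

**Step 2.** We claim that
$$\Phi_+-\Phi\le\alpha\Big(-\frac{U^2}{2Z}+16R^2\Big).\tag{4.5}$$
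First, $\Phi_+-\Phi=\sum_i\log(1+\alpha u_i/v_i)\le\alpha\sum_iu_i/v_i$. The relation $d_x^Td_s=0$ reads $U^2=u^T(h/v)$. Since $h=(1-\zeta)e+g(z)-w$, we obtain
$$(\zeta-1)\sum_i\frac{u_i}{v_i}=-U^2+u^T\frac{g(z)-w}{v}\le-\frac{U^2}2+R^2.$$
This proves (4.5) when $\zeta\ge3/2$.

Now let $\zeta<3/2$. Whenever $z_i<1/2$ we have $|w_i|\ge1/2$. Hence $\|v^{-1}\|^2\le2n+4W^2$, and Lemma 3.1(a) gives $G(z_i)\le g_i|w_i|\le(g_i^2+w_i^2)/z_i$ for all $i$. Also,
$$f(z_i)\le\frac{(z_i-1)^2}{z_i}\le\frac{2w_i^2}{z_i}+\frac1{2z_i}.$$
Summing gives $n<\Psi(v)\le n/2+3R^2$. Thus
$$R^2\ge n/6\quad\text{whenever }\zeta<3/2.\tag{4.6}$$
It follows that $\|v^{-1}\|\le4R$ and $U\le\|h/v\|\le2R+\sqrt2R\le3.5R$. Therefore $\sum_iu_i/v_i\le14R^2$ and $U^2/(2Z)\le2R^2$, and (4.5) holds again.

**Step 3.** Define $\delta_i$ by $z_i(\alpha)/\zeta_+=(1+\delta_i)z_i/\zeta$. Then $1+\delta_i\ge(1-\eta)^2\ge1/2$, and (2.3) gives
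$$\delta_i=\frac{\alpha}{z_i\zeta_+}\big(-w_i+\zeta g_i+\zeta\alpha(d_xd_s)_i\big).$$
Since $\delta-\log(1+\delta)\le\delta^2$ for $\delta\ge-1/2$,
$$C_+-C\le\sum_i\frac{w_i}\zeta\delta_i+\sum_i\delta_i^2.$$
We have $w_ig_i\le0$, because $g_i>0$ implies $z_i<\zeta$. With (4.3), this gives
$$\sum_i\frac{w_i}\zeta\delta_i\le\frac{\alpha}{\zeta\zeta_+}\big(-W^2+\zeta\eta WU\big)\le\alpha\Big(-\frac{W^2}{2\zeta\zeta_+}+\eta^2U^2\Big).$$
Using (4.3) again, together with $\zeta\le2\zeta_+$, we get
$$\sum_i\delta_i^2\le\frac{12\eta\alpha}{\zeta_+^2}\big(W^2+\zeta^2B^2+\zeta^2\eta^2U^2\big)\le\alpha\Big(\frac{24\eta W^2}{\zeta\zeta_+}+48\eta B^2+48\eta^3U^2\Big).$$
Since $\eta\le1/96$, we conclude that
$$C_+-C\le\alpha\Big(-\frac{W^2}{4Z^2}+48\eta B^2+2\eta^2U^2\Big).\tag{4.7}$$

**Step 4.** We show that, for every $i$,
$$g(z_i(\alpha))-g_i\le-\frac{\alpha g_i^2}{4z_i}+3\eta\alpha u_i^2.\tag{4.8}$$
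If $z_i\ge1$, both values of $g$ vanish. So let $z_i<1$, in which case $h_i\ge g_i\ge0$.

Suppose first that $z_i(\alpha)\ge z_i+\alpha h_i/2$. Since $zg(z)$ is nonincreasing and $\alpha g_i/(2z_i)\le\eta\le1$,
$$g(z_i(\alpha))\le\frac{g_i}{1+\alpha g_i/(2z_i)}\le g_i-\frac{\alpha g_i^2}{4z_i}.$$

Otherwise (4.4) applies. If $z_i(\alpha)<z_i$, the step rule (2.4) gives
$$g(z_i(\alpha))-g_i\le\omega(z_i(\alpha))\,\alpha^2u_i^2\le\eta\alpha u_i^2.$$
The bound $\eta\alpha u_i^2$ is trivial if $z_i(\alpha)\ge z_i$. In addition, (4.3) and (4.4) give
$$\frac{\alpha g_i^2}{4z_i}\le\frac{\alpha h_i}{z_i}\cdot\frac{h_i}4\le2\eta\alpha u_i^2.$$
This proves (4.8), and so $J_+-J\le\alpha(-B^2/4+3\eta U^2)$.

Now define
$$F=\Phi+68Z^2C+72J,\qquad D=\alpha(U^2+R^2).$$
Combining (4.5), (4.7) and the bound on $J_+-J$ gives
$$\frac{F_+-F}\alpha\le-W^2-(2-3264Z^2\eta)B^2-\Big(\frac1{2Z}-136Z^2\eta^2-216\eta\Big)U^2.$$
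By the choice of $\eta$,
$$F_+-F\le-\frac D{4Z}.\tag{4.9}$$

**Step 5.** We show that every inner iteration is of at least one of the following types:

- (I) $\alpha=\eta/2$;
- (II) $D\gtrsim\sqrt n$;
- (III) $\alpha\gtrsim1/\sqrt n$, $\ D\gtrsim1$ and $\alpha D\gtrsim1/q$.

*Case 1: $\alpha=\bar\alpha<\eta/2$.* Some index $i$ has $\max\{|(d_x)_i|,|(d_s)_i|\}=\eta v_i/\alpha$. By (2.2),
$$\eta v_i/\alpha\le|u_i|+|h_i|/v_i.$$
If $z_i\ge1$, then $|h_i|/v_i\le v_i\le\eta v_i/(2\alpha)$. So $|u_i|\ge\eta/(2\alpha)$ and $D\ge\eta^2/(4\alpha)$.

If $z_i<1$, then $0<h_i\le|w_i|+g_i$. Hence both $\eta v_i/\alpha$ and $h_i/v_i$ are at most $U+W+B\le\sqrt{3D/\alpha}$. It follows that
$$D\ge\frac{\eta h_i}3\qquad\text{and}\qquad D\ge\frac{\eta^2z_i}{3\alpha}.$$
For $z_i\le1/8$, the first inequality and Lemma 3.1(b) give type II.

In all remaining situations we have shown $D\gtrsim1/\alpha$. This gives type II if $\alpha\le1/\sqrt n$, and type III otherwise.

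*Case 2: $\alpha<\bar\alpha$.* The trial step $2\alpha\le\bar\alpha$ was rejected. So some index $i$ has
$$\hat z:=z_i(2\alpha)<z_i,\qquad 2\alpha\,\omega(\hat z)>\eta.$$
Then $\hat z<1/2$, so $z_i\le\hat z/(1-\eta)^2\le3/4$ and $h_i\ge\frac14+g_i$. Applying (4.4) to the step $2\alpha$ gives
$$D\ge\tfrac18\big(\tfrac14+g_i\big),\qquad \alpha D\ge\tfrac14(z_i-\hat z).\tag{4.10}$$
If $z_i\le1/8$, Lemma 3.1(b) gives type II.

Otherwise $\hat z\ge1/9$, so $\omega(\hat z)\le81\sqrt n$ and $\alpha>\eta/(162\sqrt n)$. Also $D\ge1/32$. If $z_i-\hat z>1/(20q)$, then (4.10) gives $\alpha D\ge1/(80q)$. If not, (4.10) and Lemma 3.1(c) give
$$\alpha D\ge\frac{\alpha\,\omega(\hat z)}{40000q}\ge\frac{\eta}{80000q}.$$
In both situations the iteration is of type III.

**Step 6.** By the definition of $\zeta_+$ and by (4.6), every inner iteration satisfies
$$\alpha\le3\log(\zeta/\zeta_+)\ \text{ if }\zeta\ge3/2,\qquad \alpha\le6D/n\ \text{ if }\zeta<3/2.\tag{4.11}$$

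We first check that each inner loop ends. Within a loop, $\mu$ and the labels are fixed. Put $\rho=z/\zeta$. By (4.1),
$$\frac{\xi_i}{\xi_i(\mu)}\ge\frac{z_i}{n+e^Tz}\ge\frac{\rho_i}{n+Ze^T\rho}.$$
Therefore
$$F\ge\Phi+C\ge\sum_i\log\xi_i(\mu)-n+e^T\rho-n\log(n+Ze^T\rho).$$
The right side is bounded below as a function of $\rho>0$. So the sum of the $D$ over the loop is finite by (4.9), and then the sum of the $\alpha$ is finite by (4.11). By Step 5, each iteration has $\alpha=\eta/2$ or $D\gtrsim1$. Hence the loop is finite.

Next we sum (4.9) over the whole run. The quantities $C$ and $J$ are nonnegative and start at zero. An update of $\mu$ leaves $C$ unchanged and does not increase $J$. So $\sum D$ is at most $4Z$ times the net decrease of $\Phi$ during inner iterations.

Fix an index and a piece $[\nu_j,\nu_{j-1}]$ of its labelling, with label $\xi$. The outer iterations that use this piece, if there are any, are consecutive, say $k_1,\dots,k_2$. Their contribution to the net decrease telescopes to $\log(\xi^{\rm start}/\xi^{\rm end})$. The starting iterate has $\Psi\le n$ at $\mu_{k_1-1}$, and the final one has $\Psi\le n$ at $\mu_{k_2}$. Both $\mu_{k_1-1}$ and $\mu_{k_2-1}$ lie in the piece. Lemma 4.1 therefore gives
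$$\xi^{\rm start}\le6n\,\xi(\mu_{k_1-1})\le12n^2\xi(\nu_{j-1}),$$
$$\xi^{\rm end}\ge\frac{\xi(\mu_{k_2})}{72n^2}\ge\frac{(1-\theta)\,\xi(\mu_{k_2-1})}{144n^3}\ge\frac{(1-\theta)\,\xi(\nu_j)}{288n^4}.$$
The contribution thus exceeds the cost of the piece by at most $\log(864n^4/(1-\theta))$. Since the cost is at least $\log(2n)$, the contribution is at most a constant times the cost. Summing over all pieces gives $\sum D\lesssim E$.

Finally, $\log\zeta$ starts at zero and stays nonnegative. The updates of $\mu$ increase it by at most $L+\log(1/(1-\theta))$ in total. With (4.11) and (4.2), we arrive at
$$\sum D\lesssim E,\qquad \sum\alpha\lesssim L+E/n\lesssim L.\tag{4.12}$$

**Step 7.** We can now prove the main result.

**Theorem 4.3.** *Suppose that $A$ has rank $m$, where $1\le m<n$, and that $x=s=e$ is feasible for (1.1). Let $0<\varepsilon\le1/2$, $0<\theta<1$ and $\tau=n$. With the kernel (1.2) and the step rule (2.4), the algorithm of Figure 1 returns a feasible pair with $x^Ts<5\varepsilon$ after*
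$$N=O\Big(L+\min\big\{\sqrt n\,L,\ \sqrt{LE\log n},\ E\big\}\Big)$$
*inner iterations. The constant depends only on an upper bound for $1/(1-\theta)$.*

*Proof.* At termination $n\mu<\varepsilon$, and $x^Ts\le5n\mu$ by Lemma 3.2. We count the three types of iteration using (4.12).

There are $O(L)$ iterations of type I.

There are $O(E/\sqrt n)$ iterations of type II. By (4.2),
$$E/\sqrt n\le\min\{4\sqrt n\,L,\ 2\sqrt{LE},\ E\}.$$

Let $N_3$ be the number of iterations of type III. The first two conditions of that type give $N_3\lesssim\sqrt n\,L$ and $N_3\lesssim E$. The third condition and the Cauchy–Schwarz inequality give
$$N_3\lesssim\sqrt q\sum\sqrt{\alpha D}\le\sqrt q\,\Big(\sum\alpha\Big)^{1/2}\Big(\sum D\Big)^{1/2}\lesssim\sqrt{qLE}.$$
Since $q=O(\log n)$, the theorem follows. ∎

**Step 8.** It remains to bound $E$. The circuit argument in part (c) follows the way straight line complexity is bounded in [6]; we include it for completeness.

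**Lemma 4.4.** *The following bounds hold.*

(a) $E\le n\log(4n^3/\sigma)$, *and* $\sigma\le1$.

(b) $E\le2S_\lambda\log(16n^3/\lambda)$ *for every* $\lambda\in(0,1]$.

(c) $E\le10nr\log\big(32n^5(\kappa^*)^2\big)$.

*Proof.* (a) Use one piece for each index, labelled $x_i$ if $x_i^*>0$ and $s_i$ otherwise. Applying (4.1) to $(x^*,s^*)$ gives $\xi(\varepsilon/n)\ge(x_i^*+s_i^*)/n$, while $\xi(1)=1$. Summing the costs gives the bound on $E$. Taking $\nu=1$ in (4.1) gives $e^T(x^*+s^*)=n$, so $\sigma\le1$.

(b) Let $\lambda x_i^{\mathfrak m}\le P\le x_i^{\mathfrak m}$, and consider a linear piece $P(\gamma)=a_0+a_1\gamma$. It can be split into at most two intervals $[\gamma_0,\gamma_1]$, each satisfying
$$P(\gamma_1)\le2P(\gamma_0)\qquad\text{or}\qquad P(\gamma_0)/\gamma_0\le2P(\gamma_1)/\gamma_1.$$
Indeed, the first inequality holds on the whole piece if $a_1\le0$, and the second does if $a_0\le0$. Otherwise the first holds to the left of $a_0/a_1$ and the second to the right.

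By Lemma 4.2, $P(n\mu)/(2n)\le x_i(\mu)\le P(n\mu)/\lambda$. Label the interval $[\gamma_0/n,\gamma_1/n]$ by $x_i$ in the first case, and by $s_i=\mu/x_i$ in the second. Then $\xi(\gamma_1/n)/\xi(\gamma_0/n)\le4n/\lambda$, so the interval costs at most $\log(16n^3/\lambda)$.

(c) Now let $x^*,s^*$ be optimal basic solutions, with at most $m$ and $n-m$ nonzero entries respectively. The objective value of a feasible $x$ exceeds the optimum by $(s^*)^Tx$.

Fix $i$. Let $H$ be the finite set of elementary vectors $p$ such that $p_i=1$, and $p_j\ge0$ whenever $x_j^*=0$. The nonzero entries of such a vector have absolute values in $[1/\kappa,\kappa]$. With the conventions $\min\emptyset=\infty$ and $\gamma/0=\infty$, put
$$\beta(p)=\min\{x_j^*:p_j<0\},\qquad \chi(p)=\max\{s_j^*:p_j\ne0\},$$
$$Q(\gamma)=\max\Big\{x_i^*,\ \max_{p\in H}\min\{\beta(p),\gamma/\chi(p)\}\Big\}.$$
By complementarity, $\chi(p)/\kappa\le(s^*)^Tp\le n\kappa\chi(p)$. We claim that
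$$Q/(n\kappa)\le x_i^{\mathfrak m}\le2n\kappa\,Q.\tag{4.13}$$

If $0\le t\le\min\{\beta(p),\gamma/\chi(p)\}/(n\kappa)$, then $x^*+tp$ is feasible and within $\gamma$ of the optimum. Together with $x_i^{\mathfrak m}\ge x_i^*$, this gives the left inequality. In particular, $Q$ is finite.

Conversely, let $x$ be feasible and within $\gamma$ of the optimum. By conformal decomposition [11], $x-x^*$ is a sum of at most $n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $x-x^*$. Each summand can be added to $x^*$ without losing feasibility, and its inner product with $s^*$ lies in $[0,\gamma]$. A summand with positive $i$th entry therefore has the form $tp$ with $p\in H$ and $t\le\kappa\min\{\beta(p),\gamma/\chi(p)\}$. Hence $x_i\le(1+n\kappa)Q(\gamma)$, which proves (4.13).

The function $\beta$ takes at most $m+1$ values, and $\chi$ takes at most $n-m+1$. In the definition of $Q$ it suffices to keep one vector for each value of $\beta$, or one for each value of $\chi$. So at most $r+1$ vectors are needed. At every point, $Q$ then equals one of at most $r+2$ constants or one of at most $r+1$ functions $\gamma/\chi$. Since $Q$ is nondecreasing and $Q(\gamma)/\gamma$ is nonincreasing, each of these equalities holds on an interval. Thus $Q$ has at most $2r+3\le5r$ linear pieces.

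Taking $P=Q/(n\kappa)$ shows that $S_\lambda\le5nr$ for $\lambda=1/(2n^2\kappa^2)$. Part (b) gives $E\le10nr\log(32n^5\kappa^2)$.

The proofs of (b) and of this bound do not use $x(1)=e$. Scaling the columns of $A$ and the entries of $c$ by the same positive factors multiplies each $x_i(\cdot)$ and $s_i(\cdot)$ by a constant, which leaves $E$ unchanged. We may therefore replace $\kappa$ by $\kappa^*$. ∎

Theorem 4.3 and Lemma 4.4 together give the following.

**Corollary 4.5.** *Under the assumptions of Theorem 4.3, its bound holds with $E$ replaced by any of the quantities in (1.4). In particular,*
$$N=O\big(\log(n/\varepsilon)+n\min\{m,n-m\}\log(n\kappa^*)\big),$$
*where the second term depends only on $A$. If $\sigma\ge n^{-a}$ for a fixed $a$, then $N=O(L+\sqrt{nL}\,\log n)$, with a constant that also depends on $a$.*

## 5. Concluding remarks

With the kernel (1.2), the generic large-update algorithm needs a constant number of inner iterations per update of $\mu$, apart from a total excess bounded in terms of the constraint matrix alone. The term $L$ cannot be removed for this algorithm, since a step multiplies the duality gap by at least $(1-\eta)^2$. The proof uses no lower bound on $\theta$, so the count of inner iterations also holds for small updates with $\tau=n$.

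We have not improved the order $\sqrt n\,L$ for the worst instance at a given accuracy. The bound (1.3) is $o(\sqrt n\,L)$ when $E=o(nL/\log n)$, and by (4.2) this requires $L$ to grow faster than $\log^2n$. The gain therefore concerns high accuracy. The damping constant $\eta$ was chosen to keep the proof short, and we make no claim about practical speed. We do not know whether the factor $\sqrt{\log n}$ in (1.3) can be removed.
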